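# What Is a Skill Library Worth? A Reduction of Temporal Abstractions to Macroactions and Subgoals

Claude

*Autonomous unpublished manuscript*

## Abstract

Skills are reusable behaviors meant to make reinforcement learning (RL) cheaper on new tasks. Existing theory bounds their effect on proxies for sample complexity, or analyzes a hierarchy given in advance. We characterize the best sample complexity that *any* RL algorithm can attain with *any* $B$-bit skill library. The characterization holds in every finite deterministic sparse-reward environment whose solvable states are observed through arbitrary known features and random names.

Whatever such a library achieves in $N$ steps is also achieved in $O(N^3)$ steps with $O(B\log 2N)$ subgoals, by a search that ignores names. Conversely, a subgoal costs only the bits of its name. The optimal sample complexity is therefore polynomially related to an explicit coverage number of the environment. We prove a tradeoff between subgoals and steps, and show that it is optimal on half of its range. For environments that give no feedback before the goal, we also determine the best possible exploration difficulty up to an additive logarithm.

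## 1 Introduction

An agent that is rewarded only at the goal has to search. Hierarchical RL tries to shorten this search with *skills*, such as macroactions and options (Sutton et al., 1999). Two explanations of why skills work have guided their discovery. One is that solutions to different tasks can be compressed together (Jiang et al., 2022; Xu et al., 2026). The other is that different tasks pass through common bottleneck states, which make good subgoals (McGovern & Barto, 2001; Şimşek & Barto, 2008). But a skill can be an arbitrary program or neural network, so it is unclear whether these explanations cover everything a skill can do.

Li et al. (2024) asked which properties of an environment make skills useful. For deterministic sparse-reward environments, they bounded two proxies for RL difficulty from below by the incompressibility of solutions. The proxies are connected to sample complexity by heuristics and experiments, and the bounds become vacuous for sufficiently expressive skills. Other theory treats a given set of options, an assumed hierarchical structure, or a particular discovery method (Brunskill & Li, 2014; Fruit & Lazaric, 2017; Wen et al., 2020; Robert et al., 2023; Jonsson et al., 2026; Liu & Jing, 2026). To our knowledge, no earlier result determines what the best skills and the best algorithm can achieve in a given environment.

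We answer this question, restricting skills only by their description length. Our contributions are as follows:

- We define the optimal sample complexity with a $B$-bit library, and a combinatorial *coverage number* of the environment (Section 3).
- We prove that every library can be replaced by about $B$ subgoals and a search over macroactions, at polynomial cost in samples. Neither bound depends on the number of states. This gives a two-sided characterization by the coverage number. We also show that the solution sets of the tasks, and hence their incompressibility, do not determine the value of skills (Section 4).
- In environments without intermediate feedback, we determine the least exploration difficulty attainable by $B$-bit skills. Macroactions attain it up to an additive logarithm (Section 5).
- We show that the subgoals can be chosen greedily from rollout probabilities, with a stopping rule that sets their number. This part also holds in stochastic environments (Section 6).

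Our model and some of our tools come from cryptographic lower bounds for algorithms with preprocessing. The standard tool there, presampling (Unruh, 2007; Coretti et al., 2018), would need about $BN$ subgoals for an $N$-step agent. We remove the factor $N$ with a new concentration inequality for adaptive algorithms. Appendix A says what is borrowed, and Appendix B contains the proofs.

## 2 Preliminary Definitions

Logarithms are in base 2.

**Definition 2.1.** A *deterministic sparse-reward MDP* (DSMDP) is a tuple $\mathcal M=(S,A,T,g)$ with finite state and action sets, a transition function $T:S\times A\to S$, and a goal $g$. For an action sequence $\sigma$, let $T(s,\sigma)$ be the state it leads to from $s$, and let
$$\mathrm{Sol}(s)=\{\sigma:T(s,\sigma)=g\}.$$
Let $V$ be the set of non-goal states that have a solution. A *task*, or *start*, is drawn from a distribution $p$ on $V$.

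This is the setting of Li et al. (2024), except that $T$ is also defined at $g$. The goal may be absorbing, may lead to a dead state, or may be an ordinary position of a puzzle.

A closed-loop skill acts on what it observes, so we have to specify observations. If every observation spelled out a solution, a tiny skill would solve every environment. We therefore separate the systematic part of an observation from the part that merely identifies the state.

**Definition 2.2.** Every state $x$ has a *feature* $\phi(x)$, where $\phi$ is an arbitrary function that distinguishes $g$ from all other states. Every $x\in V$ also has a *name* $X_x\in\{0,1\}^\ell$. The names $X=(X_x)_{x\in V}$ are independent and uniform. They are drawn once and shared by all tasks.

The tabular case has $\phi$ constant on $V$. Unsolvable states show only their features, as happens when they are merged into one dead state.

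**Definition 2.3.** An *$N$-step agent* is a randomized algorithm that is run on an unknown start $s\sim p$. In each of at most $N$ steps, it chooses a sequence $\sigma$ and observes the state $T(s,\sigma)$. It sees the feature, the name, and which earlier steps ended in the same state. It stops and *succeeds* when it observes $g$. An agent is *blind* if it ignores names.

Extending the previous sequence by one action is an ordinary environment step, and the empty sequence is a reset. A macroaction costs one step, as in Li et al. (2024). An option costs one step for each state it looks at. Agents have unlimited computation and may depend on $\mathcal M$, $p$ and $\phi$.

We write $F_s(\mathcal A,X)$ for the success probability of agent $\mathcal A$ from $s$ under naming $X$, and $F(\mathcal A,X)=\mathbb E_{s\sim p}F_s(\mathcal A,X)$.

**Definition 2.4.** A *$B$-bit library class* is a family of agents $(\mathcal A_z)_{z\in\{0,1\}^B}$. Skill discovery chooses the *library* $z$ with full knowledge of the environment and of $X$, before the start is drawn.

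For example, $z$ may hold the weights of a set of neural options, and $\mathcal A_z$ may be Q-learning over those options. Any amount of pretraining is allowed, provided its result fits in $B$ bits.

## 3 Quantifying the Value of Skills

### 3.1 Sample Complexity with the Best Library

**Definition 3.1.** The *optimal sample complexity* $N^*(B,\varepsilon)$ is the least $N$ for which some $B$-bit library class of $N$-step agents satisfies
$$\mathbb E_X\max_z F(\mathcal A_z,X)\ge1-\varepsilon .$$

This is the number of samples needed to solve a new task. In a deterministic environment, a solution that has been found once can be replayed. Knowledge that does not depend on the names, such as a list of macroactions, is free under this definition. Lower bounds on $N^*$ therefore also hold when all knowledge is charged to $B$.

### 3.2 Coverage by Subgoals

A *subgoal* is a state of $V$ whose name and solution are stored. An agent that observes a subgoal succeeds in one more step.

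**Definition 3.2.** $N_{\rm sub}(k,\varepsilon)$ is the least $N$ for which there are a set $L\subseteq V$ with $|L|\le k$ and a blind $N$-step agent that reaches $L\cup\{g\}$ with probability at least $1-\varepsilon$.

This quantity involves neither names nor libraries. It also has a combinatorial description.

**Definition 3.3.** Fix $L\subseteq V$ and a set $Z$ of action sequences.

- $Z$ *covers* a start $s$ if $T(s,\sigma)\in L\cup\{g\}$ for some $\sigma\in Z$.
- Two starts are *$Z$-alike* if the sequences in $Z$ produce the same features, and the same equalities between end states, from both.
- $Z$ *halves* a set $U$ of starts if every class of uncovered $Z$-alike starts in $U$ has at most $|U|/2$ elements.

The *coverage number* $C(k,\varepsilon)$ is the least integer $c$ with the following property. For some $L$ with $|L|\le k$ and some set of starts $S'$ with $p(S')\ge1-\varepsilon$, every nonempty $U\subseteq S'$ is halved by at most $c$ sequences.

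Thus $C$ is small when a few macroactions always either bring tasks to subgoals or tell them apart. In some environments the second alternative never occurs.

**Definition 3.4.** The environment is *opaque* if any two starts are $Z$-alike whenever no sequence in $Z$ solves either of them.

For example, the tabular Rubik's cube is opaque, as is any tabular puzzle whose states form a group.

**Lemma 3.5.** *In every DSMDP,*
$$C(k,\varepsilon)\le N_{\rm sub}(k,\varepsilon)\le C(k,\varepsilon)\log(2|S|).$$
*In an opaque DSMDP, $N_{\rm sub}(k,\varepsilon)$ is the least size of a set $Z$ that covers starts of total probability at least $1-\varepsilon$, for some $L$ with $|L|\le k$.*

## 4 Effect of Skills on Sample Complexity

Every agent $\mathcal A$ has a *blinded version*. It runs $\mathcal A$, but invents a uniformly random name for each new state of $V$ and reuses that name on revisits. Its run is distributed like the run of $\mathcal A$ under a random $X$.

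Blinding destroys everything a library has learned about names. Our main theorem says that a few subgoals make up for the loss.

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for every DSMDP, every $p$ and $\phi$, and every $B$-bit library class $(\mathcal A_z)$ of $N$-step agents. Let $1\le K\le N$ and $0<\varepsilon,\beta\le1/2$. For each $z$ there are a set $L_z\subseteq V$ with*
$$|L_z|\le \frac{c}{\varepsilon^{4}}\,K\,\bigl(B+\log(1/\beta)\bigr)\log(2N)$$
*and a blind agent $\mathcal E_z$ that takes at most*
$$\frac{c\log(1/\varepsilon)}{\varepsilon}\left(\frac{N^2}{K}+\frac{N^3}{K^3}\right)$$
*steps, such that with probability at least $1-\beta$ over $X$, simultaneously for all $z$,*
$$\Pr\bigl[\mathcal E_z\text{ reaches }L_z\cup\{g\}\bigr]\ \ge\ F(\mathcal A_z,X)-2\varepsilon .$$
*The agent $\mathcal E_z$ consists of independent runs of the blinded $\mathcal A_z$.*

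Since $\mathcal E_z$ only reruns $\mathcal A_z$, the theorem does not depend on counting a macroaction as one step. If $\mathcal A_z$ uses only single actions and resets, or respects a horizon, so does $\mathcal E_z$.

For the rest of this section, fix $0<\varepsilon\le1/8$ and let implied constants depend on it. Assume $2^\ell\ge|S|^2/\varepsilon$, so that all names are distinct except with probability $\varepsilon/2$.

**Corollary 4.2** (Characterization). *In every DSMDP, let $B\ge1$ and $N=N^*(B,\varepsilon)$.*

*(a) For some $k=O(B\log 2N)$, we have $C(k,4\varepsilon)\le N_{\rm sub}(k,4\varepsilon)=O(N^3)$.*

*(b) For every $k$, we have $N^*(k\ell,2\varepsilon)\le N_{\rm sub}(k,\varepsilon)+1\le C(k,\varepsilon)\log(2|S|)+1$.*

*(c) Without subgoals, $N\le N_{\rm sub}(0,\varepsilon)$ and $N_{\rm sub}(0,4\varepsilon)=O(BN^2\log 2N)$.*

Parts (a) and (b) say when skills help. A library of about $B$ bits can make an environment easy if and only if the environment has a small coverage number with about $B$ subgoals. Part (c) bounds the value of expressivity. Compared with blind search over macroactions, arbitrary $B$-bit skills can at best divide the sample complexity by about $B$ and then take a square root.

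The next theorem shows that this square root can occur. In both examples below, $\ell=O(\log|S|)$.

**Theorem 4.3.** *Let $n$ be a power of two, and let $t\ge1$ be an integer with $t^2\le\varepsilon n/8$. There is a tabular DSMDP with $n$ states in which $N^*(B,\varepsilon)\le2t$ for some $B=O(n\log n/t^2)$, while for every $k$,*
$$N_{\rm sub}(k,1/2)\ge\frac{n-1}{2(k+1)} .$$

With $N=2t$, a blind agent with $KB$ subgoals needs $\Omega(N^2/(K\log n))$ steps in this environment. So, up to logarithmic factors, Theorem 4.1 is optimal for all $K\ge\sqrt N$, and Corollary 4.2(c) is optimal. At $K=1$ the best exponent lies between 2 and 3, and we do not determine it.

The number of subgoals also has to be nearly linear in $B$. The same example shows why a characterization must refer to states as well as solutions.

**Theorem 4.4.** *For all large $n$, there are two tabular DSMDPs with the same actions, the same $p$, and the same solution set for every start, such that for $B=n\ell$,*
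$$N^*(B,\varepsilon)\le2\ \text{ in the first},\qquad N^*(B,\varepsilon)=\Omega(n)\ \text{ in the second}.$$
*In the first, $N_{\rm sub}(k,1/2)\ge n/2-k$.*

These two environments have identical learning difficulty, exploration difficulty and unmerged incompressibility in the sense of Li et al. (2024).

## 5 Effect of Skills on Exploration

We now turn to the exploration metric of Li et al. (2024). A *skill augmentation* adds a finite multiset of skills to $A$, where each skill maps the current feature and name to an action sequence. Fix $0<\delta<1$. Consider the policy that quits with probability $\delta$ before each move and otherwise picks an augmented action uniformly. If $q(s)$ is its success probability from $s$, the *exploration difficulty* is
$$J_{\rm explore}=\mathbb E_{s\sim p}[-\log q(s)].$$

**Definition 5.1.** The *solution entropy* is
$$\mathrm H_{\rm sol}=\min_Q\ \mathbb E_{s\sim p}\bigl[-\log Q(\mathrm{Sol}(s))\bigr],$$
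where $Q$ ranges over finitely supported distributions on action sequences.

This is an instance of the entropy of a convex corner (Csiszár et al., 1990). It equals the entropy of $p$ when no sequence solves two starts.

**Theorem 5.2.** *Let the DSMDP be opaque, fix any $2^B$ skill augmentations, and let $0<\beta\le 1/2$. Put $m=\lceil B+\log(1/\beta)\rceil$ and $N=\lceil\delta^{-1}\ln|S|\rceil+1$. With probability at least $1-\beta$ over $X$, every one of the augmentations has*
$$J_{\rm explore}\ge \mathrm H_{\rm sol}-\log(2mN^2+1).$$
*Conversely, for every $\xi>0$, some augmentation by fixed action sequences has*
$$J_{\rm explore}\le \mathrm H_{\rm sol}+\log\tfrac1{1-\delta}+\xi .$$

Li et al. observed that unrestricted skills can bring $J_{\rm explore}$ close to zero. Theorem 5.2 gives the price in an opaque environment. Beyond a logarithmic allowance, every further bit of improvement over macroactions doubles the required description length.

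## 6 Coverage for Skill Learning

The subgoals in Theorem 4.1 come from a greedy rule. Fix an $N$-step agent $\mathcal A$. Let $h_s(L)$ be the probability that its blinded version visits $L$ from $s$. Let $\bar F_s=\mathbb E_XF_s(\mathcal A,X)$ be the success probability of the blinded version. For $1\le K\le N$ and $0<\varepsilon\le1/2$, put
$$R=\max\left\{\frac NK,\frac{N^2}{K^3}\right\},\qquad \rho=\frac{\varepsilon}{4R},\qquad \Phi(L)=\mathbb E_{s\sim p}\min\left\{1,\frac{h_s(L)}{2\rho}\right\}.\tag{1}$$

**Theorem 6.1.** *There is an absolute constant $c_1>0$ with the following property. Let $b\ge1$, and suppose that adding any one state to $L\subseteq V$ increases $\Phi$ by at most*
$$\Delta=\frac{c_1\varepsilon^4}{Kb\log(2N)} .$$
*Let $G=\{s:h_s(L)\le\rho\}$. With probability at least $1-2^{-b}$ over $X$,*
$$\mathbb E_{s\sim p}\Bigl[\mathbf 1_G(s)\bigl(F_s(\mathcal A,X)-\bar F_s\bigr)\Bigr]\le\varepsilon .$$

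The rule is to add states for as long as one of them gains more than $\Delta$. It stops after at most $1/\Delta$ additions. At that point, repeated blind runs bring the tasks outside $G$ to subgoals, and names gain at most $\varepsilon$ in total on the tasks in $G$.

The proof uses only that a run reads at most $N$ names and returns a number in $[0,1]$. Theorem 6.1 therefore holds unchanged for stochastic transitions and arbitrary returns in $[0,1]$.

## 7 Conclusion

In deterministic sparse-reward environments, macroactions and subgoals can replace every skill library, with logarithmic overhead in size and polynomial overhead in samples. This reduces the question of when skills help to the coverage number of the environment.

The result has three limits. The cubic overhead may not be optimal. Features are treated as known, so we say nothing about learning a representation, and the reduction is trivial when features identify the state. Finally, in stochastic environments we prove only that subgoals are necessary, in the sense of Theorem 6.1, because a stored action sequence no longer solves a subgoal.

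## References

Beck, C., Impagliazzo, R., and Lovett, S. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.

Bernstein, D. J. and Lange, T. Non-uniform cracks in the concrete: the power of free precomputation. *ASIACRYPT*, 2013.

Brunskill, E. and Li, L. PAC-inspired option discovery in lifelong reinforcement learning. *ICML*, 2014.

Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

Corrigan-Gibbs, H. and Kogan, D. The discrete-logarithm problem with preprocessing. *EUROCRYPT*, 2018.

Csiszár, I., Körner, J., Lovász, L., Marton, K., and Simonyi, G. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 1990.

Dinur, I., Keller, N., and Marmor, A. Non-adaptive cryptanalytic time-space lower bounds via a Shearer-like inequality for permutations. arXiv:2505.00894, 2025.

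Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

Fruit, R. and Lazaric, A. Exploration-exploitation in MDPs with options. *AISTATS*, 2017.

Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. A tail bound for read-k families of functions. *Random Structures & Algorithms*, 2015.

Guo, S., Li, Q., Liu, Q., and Zhang, J. Unifying presampling via concentration bounds. *TCC*, 2021.

Hegedüs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

Jiang, Y., Liu, E. Z., Eysenbach, B., Kolter, J. Z., and Finn, C. Learning options via compression. *NeurIPS*, 2022.

Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

Li, Z., Poesia, G., and Solar-Lezama, A. When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. *ICML*, 2024.

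Liu, B. and Jing, Y. When do options help? Policy necrosis and redundant coverage in option-critic. arXiv:2609.05508, 2026.

McGovern, A. and Barto, A. G. Automatic discovery of subgoals in reinforcement learning using diverse density. *ICML*, 2001.

Mihalcik, J. An analysis of algorithms for solving discrete logarithms in fixed groups. Master's thesis, Naval Postgraduate School, 2010.

Robert, A., Pike-Burke, C., and Faisal, A. A. Sample complexity of goal-conditioned hierarchical reinforcement learning. *NeurIPS*, 2023.

Saks, M., Srinivasan, A., and Valieva, R. Concentration from product moments via an additional element of randomness. arXiv:2608.04125, 2026.

Shoup, V. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.

Şimşek, Ö. and Barto, A. G. Skill characterization based on betweenness. *NeurIPS*, 2008.

Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.

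Unruh, D. Random oracles and auxiliary input. *CRYPTO*, 2007.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. On efficiency in hierarchical reinforcement learning. *NeurIPS*, 2020.

Xu, Z., Feng, Y., Dineen, J., Shi, T., Zhao, J., and Zhou, B. Skill reuse as compression in agentic RL. arXiv:2605.31509, 2026.

## Appendix A: Survey on Related Techniques

- **Random names** come from the generic group model (Shoup, 1997). A library plays the role of preprocessing advice.
- **Presampling** (Unruh, 2007; Coretti et al., 2018) replaces $B$ bits of advice for an $N$-query algorithm by about $BN$ fixed coordinates. This is essentially the case $K=N$ of Theorem 4.1, which suffices for Corollary 4.2(c) and Theorem 4.4. The proof of Theorem 5.2 uses the related device of running many instances on one input (see Guo et al., 2021). The new part of Theorem 4.1 is the range $K\ll N$.
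- **Read-$r$ inequalities** (Finner, 1992; Gavinsky et al., 2015) avoid the factor $N$ when the coordinates read are fixed in advance. Dinur et al. (2025) use such inequalities for non-adaptive algorithms with preprocessing. Saks et al. (2026) lower the read degree by sampling, and we also sample.
- **Tail bounds for adaptive decision trees** (Beck et al., 2012) lose a polynomial factor in the depth. At $K=1$, Lemma B.2 loses only a logarithm, under a stronger hypothesis that greedy subgoal selection can enforce.
- **Coalescing walks.** Theorem 4.3 adapts the discrete logarithm algorithm of Mihalcik (2010), Bernstein & Lange (2013), and Corrigan-Gibbs & Kogan (2018).
- **Halving.** Lemma 3.5 adapts a standard argument from query learning (Hegedüs, 1995).

## Appendix B: Proofs

### B.1 A Concentration Inequality for Adaptive Algorithms

In this subsection, an *algorithm* has private coins, adaptively reads some of the names $X_x$, and outputs a number in $[0,1]$. Its *read probability* $w(x)$ is the probability, over its coins and $X$, that it reads $X_x$. We use two facts.

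**Finner's inequality** (Finner, 1992). *Let $g_1,\dots,g_m\ge0$ be functions of independent random variables. If each variable is used by at most $r$ of the functions, then $\mathbb E\prod_i g_i^{1/r}\le\prod_i(\mathbb Eg_i)^{1/r}$.*

**Resampling.** Condition on earlier runs that have read exactly the names in a set $U$. The other names are still independent and uniform. A new algorithm with output $f$ and read probabilities $w$ then satisfies
$$\mathbb E[f\mid\text{earlier runs}]\le\mathbb Ef+\sum_{x\in U}w(x).\tag{2}$$
To see this, run it a second time with the same coins and with the names in $U$ drawn afresh. The second run has the unconditional law. The two runs agree unless the second reads a name in $U$.

The first lemma applies Finner's inequality to one set of names and resampling to the rest.

**Lemma B.1.** *Let $m$ algorithms with independent coins run on the same $X$, with outputs $f_i$ and read probabilities $w_i$. Let $P_1,\dots,P_m\subseteq P\subseteq V$, with each state in at most $r$ of the sets $P_i$, where $r\geq 1$. Put*
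$$\alpha=\frac1m\sum_i\sum_{x\in P\setminus P_i}w_i(x),\qquad \kappa=\frac1m\sum_{i\ne j}\sum_{x\notin P}w_i(x)w_j(x).$$
*Then for all $t>0$,*
$$\Pr\Bigl[\frac1m\sum_i(f_i-\mathbb Ef_i)>\alpha+2\sqrt\kappa+t\Bigr]\le e^{-2t^2m/r}.$$

*Proof.* **Truncation.** For $x\notin P$, let $W_i(x)=\sum_{j\ne i}w_j(x)$. Modify algorithm $i$ so that it halts with output 1 instead of doing either of the following:

- reading a name in $P\setminus P_i$;
- reading a name outside $P$ that would bring the total $W_i$-weight of its reads outside $P$ above $\sqrt\kappa$.

Call the new output $f_i'$. Then $f_i'\ge f_i$, and no read probability increases. Summed over $i$, the first rule applies with probability at most $m\alpha$. By Markov's inequality, the sum for the second rule is at most $m\sqrt\kappa$. (If $\kappa=0$, that rule almost surely never applies.) Hence
$$\sum_i\mathbb Ef_i'\le\sum_i\mathbb Ef_i+m(\alpha+\sqrt\kappa).\tag{3}$$

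**Names in $P$.** Let $\lambda>0$ and $O=(X_x)_{x\notin P}$. Given $O$, the output $f_i'$ depends only on its own coins and on the names in $P_i$. Apply Finner's inequality conditionally on $O$, and then Jensen's inequality:
$$\mathbb E\,e^{(\lambda/r)\sum_i f_i'}\le\mathbb E\prod_i\mathbb E[e^{\lambda f_i'}\mid O]^{1/r}\le\Bigl(\mathbb E\,e^{\lambda\sum_i\tilde f_i}\Bigr)^{1/r}.\tag{4}$$
Here $\tilde f_i$ is the output of modified algorithm $i$ on the shared $O$ and its own independent copy of the names in $P$.

**Names outside $P$.** Perform these last $m$ runs in order. Let $U_j$ be the set of states outside $P$ whose names are read in run $j$. Let $e_i$ be the conditional expectation of $\tilde f_i$ given the earlier runs. By (2),
$$e_i\le\mathbb Ef_i'+\sum_{j<i}\sum_{x\in U_j}w_i(x).$$
Sum over $i$ and use the second halting rule. Almost surely,
$$\sum_ie_i\le\sum_i\mathbb Ef_i'+\sum_j\sum_{x\in U_j}W_j(x)\le\sum_i\mathbb Ef_i'+m\sqrt\kappa .$$
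By (3), this is at most $M:=\sum_i\mathbb Ef_i+m(\alpha+2\sqrt\kappa)$.

Hoeffding's lemma, applied conditionally to each run, gives $\mathbb E\,e^{\lambda\sum_i(\tilde f_i-e_i)}\le e^{\lambda^2m/8}$. Hence $\mathbb E\,e^{\lambda\sum_i\tilde f_i}\le e^{\lambda M+\lambda^2m/8}$. By (4) and Markov's inequality,
$$\Pr\Bigl[\sum_if_i'>M+mt\Bigr]\le e^{(-\lambda mt+\lambda^2m/8)/r}.$$
Take $\lambda=4t$. ∎

The second lemma finds a suitable set $P$ for a random sample of tasks.

**Lemma B.2.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le K\le N$, $b\ge1$ and $0<\varepsilon\le1/2$, and let $R$ be as in (1). For each task $s$, let $D_s$ be an algorithm that reads at most $N$ names. Let $w_s$ be its read probabilities, $F_s(X)$ its expected output given $X$, and $\bar F_s=\mathbb E_XF_s(X)$. Suppose that*
$$\mathbb E_{s\sim p}\min\{1,Rw_s(x)\}\le\frac{c_0\varepsilon^4}{Kb\log(2N)}\qquad\text{for all }x\in V.\tag{5}$$
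*Then $\Pr_X\bigl[\mathbb E_{s\sim p}[F_s(X)-\bar F_s]>\varepsilon\bigr]\le2^{-b}$.*

*Proof.* Set
$$r=\lceil\log N\rceil+1,\quad \eta=(\varepsilon/30)^2,\quad m=\lceil36rb/\varepsilon^2\rceil,\quad \gamma=\frac{\eta}{Km},\quad \tau=\frac{\gamma K}{N}.$$
For small enough $c_0$, the right side of (5) is at most $\gamma$.

**Classifying states.** Call $x$ *heavy* for $s$ if $w_s(x)\ge1/R$, and *light* otherwise. By (5) and $R\ge N/K$,
$$\Pr_s[x\text{ is heavy for }s]\le\gamma,\qquad \mathbb E_s\bigl[w_s(x)\mathbf 1\{x\text{ is light for }s\}\bigr]\le\frac\gamma R\le\tau.\tag{6}$$
Let $\mu(x)=\mathbb E_sw_s(x)$, so that $\sum_x\mu(x)\le N$. Call $x$ *popular* if $\mu(x)>\tau$. There are at most $N/\tau=N^2/(\gamma K)$ popular states.

Draw $s_1,\dots,s_m$ independently from $p$. Let $P$ consist of the popular states that are heavy for at least two indices. Let $P_i$ consist of the states of $P$ that are heavy for index $i$ and for at most $r$ indices in all. Define $\alpha$ and $\kappa$ as in Lemma B.1 for the algorithms $D_{s_1},\dots,D_{s_m}$.

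**Bounding $\alpha$.** A state in $P\setminus P_i$ is of one of two kinds. Either it is popular, light for $s_i$, and heavy for at least two other indices, or it is heavy for at least $r$ other indices. The other tasks are independent of $s_i$, and $m\gamma=\eta/K$. So (6) gives
$$\mathbb E\alpha\le\frac{N^2}{\gamma K}\cdot\frac\gamma R\,(m\gamma)^2+N(m\gamma)^r\le\frac{N^2\eta^2}{K^3R}+N\eta^r\le2\eta .$$
The last step uses $R\ge N^2/K^3$ and $\eta^{r-1}\le2^{-(r-1)}\le1/N$.

**Bounding $\kappa$.** Fix $i\ne j$ and a state $x$. If $x$ is not popular, then
$$\mathbb E[w_{s_i}(x)w_{s_j}(x)]=\mu(x)^2\le\tau\mu(x).$$
If $x$ is popular but not in $P$, it is light for $s_i$ or for $s_j$. So for popular $x$, (6) gives
$$\mathbb E\bigl[w_{s_i}(x)w_{s_j}(x)\mathbf 1\{x\notin P\}\bigr]\le2\tau\mu(x).$$
Summing over $x$ and over pairs, $\mathbb E\kappa\le2m\tau N=2\eta$.

It follows that $\mathbb E[\alpha+2\sqrt\kappa]\le2\eta+2\sqrt{2\eta}\le5\sqrt\eta=\varepsilon/6$. Call the sample *good* if $\alpha+2\sqrt\kappa\le\varepsilon/3$. This event has probability at least $1/2$ and is independent of $X$.

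**Returning to all tasks.** Run the sampled algorithms on $X$, with outputs $f_i$. Let $Y=\frac1m\sum_i(f_i-\bar F_{s_i})$, and let $E$ be the event that the sample is good and $Y>2\varepsilon/3$. Conditioning on the sample, Lemma B.1 with $t=\varepsilon/3$ gives
$$\Pr[E]\le e^{-2\varepsilon^2m/(9r)}\le e^{-8b}.$$

Now condition instead on an $X$ with $\mathbb E_s[F_s(X)-\bar F_s]>\varepsilon$. Then $Y$ is an average of $m$ independent variables in $[-1,1]$ with mean greater than $\varepsilon$. By Chebyshev's inequality, $Y\le2\varepsilon/3$ has probability at most $9/(m\varepsilon^2)\le1/4$. So $\Pr[E\mid X]\ge1/4$. The set of such $X$ therefore has probability at most $4e^{-8b}\le2^{-b}$. ∎

### B.2 Proofs of the Results in the Main Text

**Proof of Lemma 3.5.** For the upper bound, take $L$ and $S'$ from Definition 3.3. The agent maintains the set $U\subseteq S'$ of starts that are uncovered and consistent with its observations. In each round it runs a set of sequences that halves $U$. As long as a true start in $S'$ is uncovered, it remains in $U$, and $|U|$ is at least halved in each round. So it is covered within $\lfloor\log|S|\rfloor+1$ rounds.

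For the lower bound, fix the coins of an optimal blind agent so that it reaches $L\cup\{g\}$ from every start in a set $S'$ with $p(S')\ge1-\varepsilon$. Given a nonempty $U\subseteq S'$, put $U_0=U$. Inductively, the starts in $U_{j-1}$ are uncovered and share a history of $j-1$ steps. Let $\sigma_j$ be the agent's next step on that history. If more than $|U|/2$ of these starts remain uncovered and give the same observation, call them $U_j$ and continue. Otherwise stop.

The process stops at some $j\le N_{\rm sub}(k,\varepsilon)$, and $Z=\{\sigma_1,\dots,\sigma_j\}$ halves $U$. Indeed, a class of more than $|U|/2$ uncovered $Z$-alike starts would meet $U_{j-1}$. It would then lie inside $U_{j-1}$, and the process would have continued.

Finally, suppose the environment is opaque and fix the coins of a blind agent. By induction, all starts not yet solved produce the same history. So the agent follows one fixed list of sequences until it succeeds. Conversely, every list defines a blind agent. ∎

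We prove Theorem 6.1 next, since Theorem 4.1 depends on it.

**Proof of Theorem 6.1.** The run of $\mathcal A$ from $s$ is an algorithm that reads the names of the states it observes and outputs its success indicator. We define a modified algorithm $D_s$.

For $s\notin G$, $D_s$ reads nothing and outputs 0. For $s\in G$, $D_s$ follows the run. Before each read, it computes the conditional probability that the complete run visits $L$, given the coins and the names read so far. If this exceeds $1/2$, it halts with output 1.

Let $s\in G$. Conditional on an early halt, the complete run visits $L$ with probability more than $1/2$. So an early halt has probability at most $2h_s(L)\le2\rho\le\varepsilon/2$. Write $F_s'(X)$ for the expected output of $D_s$ given $X$, and $\bar F_s'$ for its mean. Then
$$F_s'(X)\ge F_s(\mathcal A,X),\qquad\bar F_s'\le\bar F_s+\varepsilon/2.\tag{7}$$

Let $w_s$ be the read probabilities of $D_s$. Conditional on $D_s$ reading $X_x$, the complete run visits $x$, and it avoids $L$ with probability at least $1/2$. Hence
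$$h_s(L\cup\{x\})-h_s(L)\ge w_s(x)/2.$$
Since $h_s(L)\le\rho$, adding $x$ increases the term of $s$ in $\Phi$ by at least
$$\min\left\{\frac12,\frac{w_s(x)}{4\rho}\right\}\ge\frac12\min\{1,Rw_s(x)\}.$$
For $s\notin G$, the term does not decrease and $w_s=0$. Therefore $\mathbb E_s\min\{1,Rw_s(x)\}\le2\Delta$ for all $x$.

With $c_1=c_0/32$, Lemma B.2 applies with $\varepsilon/2$ in place of $\varepsilon$. So $\mathbb E_s[F_s'(X)-\bar F_s']\le\varepsilon/2$ with probability at least $1-2^{-b}$. Together with (7), this proves the theorem. ∎

**Proof of Theorem 4.1.** Put $b=B+\log(1/\beta)$. For each $z$, start from the empty set and add states while some state increases the function $\Phi$ of $\mathcal A_z$ by more than $\Delta$. Since $0\le\Phi\le1$, the resulting set $L_z$ has at most $1/\Delta$ elements. By a union bound, the conclusion of Theorem 6.1 holds for all $z$ with probability at least $1-\beta$.

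Let $\mathcal E_z$ consist of $\lceil\rho^{-1}\ln(1/\varepsilon)\rceil$ independent runs of the blinded $\mathcal A_z$. It takes $O(NR\,\varepsilon^{-1}\log(1/\varepsilon))$ steps, as claimed.

From $s\notin G$, it reaches $L_z\cup\{g\}$ with probability at least $1-\varepsilon\ge F_s(\mathcal A_z,X)-\varepsilon$. From $s\in G$, its first run alone reaches $g$ with probability $\bar F_s$. Averaging over $s$ and applying Theorem 6.1 gives a total loss of at most $2\varepsilon$. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 with $\beta=\varepsilon$ to an optimal library class. Since $\mathbb E_X\max_zF(\mathcal A_z,X)\ge1-\varepsilon$, some $X$ satisfying the conclusion of the theorem has $\max_zF(\mathcal A_z,X)\ge1-2\varepsilon$. Hence, for each $1\le K\le N$,
$$N_{\rm sub}(k,4\varepsilon)=O\left(\frac{N^2}K+\frac{N^3}{K^3}\right)\quad\text{for some }k=O(KB\log 2N).\tag{8}$$
Fix a solution $\sigma_x$ for each $x\in V$.

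(a) Take $K=1$ in (8) and use Lemma 3.5.

(b) Let $z$ list the names of an optimal set $L$ in a fixed order, and run the optimal blind agent. When a step $\sigma$ shows the name listed for $x\in L$, take the step $\sigma\sigma_x$. If all names are distinct, this succeeds with probability at least $1-\varepsilon$. The second inequality is Lemma 3.5.

(c) A blind agent needs no library, which gives the first inequality. For the second, take $K=N$ in (8). Follow each step $\sigma$ of the resulting agent by the steps $\sigma\sigma_x$ for all $x\in L$. The new agent is blind, takes at most $k+1$ times as many steps, and reaches $g$ whenever the old one reaches $L\cup\{g\}$. ∎

**Proof of Theorem 4.3.** Let $S=A=\mathbb Z_n$, $T(x,a)=x+a$ and $g=0$, with $p$ uniform on the nonzero states. The environment is opaque, and each sequence covers at most $k+1$ starts. Lemma 3.5 gives the lower bound.

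For the upper bound, put $\varepsilon'=\varepsilon/8$. Let $\pi(x)=x+X_x\bmod n$ for $x\ne0$, and draw $\pi(0)$ uniformly and independently. Then $\pi$ is a uniformly random map. Let
$$i_0=\left\lceil\frac{n}{t^2}\ln\frac1{\varepsilon'}\right\rceil,\qquad d=\left\lceil \frac{i_0}{\varepsilon'}\right\rceil.$$
For independent uniform points $y_1,\dots,y_{d+1}$, consider the paths $Y_j=(y_j,\pi(y_j),\dots,\pi^{t-1}(y_j))$.

The library stores the names and positions of the nonzero endpoints of $Y_1,\dots,Y_d$. This takes $O(n\log n/t^2)$ bits. The agent observes its start and follows $\pi$ for up to $2t-2$ moves. When it sees a stored name with position $e$, it plays $-e$. Suppose that names are distinct and that the start is $y_{d+1}$. Then the agent succeeds within $2t$ steps whenever $Y_{d+1}$ meets an earlier path.

Call $Y_j$ *new* if its points are distinct and lie on no earlier path. Suppose $i$ of the earlier paths are new. They contain at least $it$ points. While $Y_j$ is at a point not seen before, its next point is uniform. So $Y_j$ is new with conditional probability at most $(1-it/n)^t$, which is at most $\varepsilon'$ once $i\ge i_0$.

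The expected number of new paths among the first $d$ is thus at most $i_0+\varepsilon'd\le2\varepsilon'd$. By exchangeability, $\Pr[Y_j\text{ is new}]$ is nonincreasing in $j$. Hence $Y_{d+1}$ is new with probability at most $2\varepsilon'$.

The path $Y_{d+1}$ repeats a point with probability at most $t^2/n\le\varepsilon'$. The law of $y_{d+1}$ is within total variation $1/n\le\varepsilon'$ of $p$. Names collide with probability at most $\varepsilon/2$. So the agent fails with probability at most $4\varepsilon'+\varepsilon/2=\varepsilon$. The best library for each $X$ does at least as well as this random one. ∎

**Proof of Theorem 4.4.** Both environments have actions $\{0,1,\dots,n\}$ and a uniform start $(i,j)\in[n]\times[n^3]$. Action 0 leads from $(i,j)$ to a middle state, from which action $i$ leads to $g$. All other transitions, including those from $g$, lead to a dead state. In the first environment the middle state depends only on $i$. In the second, every start has its own middle state. Both are opaque, and in both the only solution to $(i,j)$ is the sequence $(0,i)$.

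In the first environment, store the $n$ names of the middle states. Two steps then suffice whenever names are distinct. Each sequence solves starts of probability at most $1/n$, and each subgoal is reachable from starts of probability at most $1/n$. So Lemma 3.5 gives $N_{\rm sub}(k,1/2)\ge n/2-k$.

In the second environment, each subgoal is reachable from only one start, so $N_{\rm sub}(k,1/2)\ge n/2-k/n^3$. Suppose $N=N^*(B,\varepsilon)\le n$. Taking $K=N$ in (8) gives $N_{\rm sub}(k,1/2)=O(N)$ for some $k=O(n^2\log^2n)$. Hence $N=\Omega(n)$. ∎

**Proof of Theorem 5.2.** A sequence enters Definition 5.1 only through the set of starts it solves. There are finitely many such sets, so a minimizer $Q$ exists. Put $a_s=Q(\mathrm{Sol}(s))$, which is positive on the support of $p$. The derivative of the objective in the direction of a point mass at $\sigma$ is nonnegative. This gives
$$\mathbb E_s\bigl[\mathbf 1\{\sigma\in\mathrm{Sol}(s)\}/a_s\bigr]\le1\qquad\text{for every }\sigma.\tag{9}$$
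In particular $a_s\ge p(s)$, so $\mathbb E_s[1/a_s]\le|S|$.

Fix one augmentation. Its random policy, cut off after $N-1$ moves, is an $N$-step agent whose first step observes the start. Let $F_s(X)$ be its success probability and $w_s$ its read probabilities. The cutoff loses at most $(1-\delta)^{N-1}$, so
$$q(s)\le F_s(X)+1/|S|.$$

By opacity, the blinded agent follows a random list $\sigma_1,\dots,\sigma_N$, independent of $s$, until it succeeds. If step $j$ visits $x\in V$, then $\sigma_j\sigma_x$ solves $s$, where $\sigma_x$ is a fixed solution to $x$. Applying (9) to each $\sigma_j$ and each $\sigma_j\sigma_x$ gives
$$\mathbb E_s[\bar F_s/a_s]\le N,\qquad \mathbb E_s[w_s(x)/a_s]\le N\quad\text{for all }x.\tag{10}$$

Let $Y(X)=\mathbb E_s[F_s(X)/a_s]$. Run the agent on $m$ independent starts $s_i$ with the same $X$, and let $f_i$ indicate success in run $i$. Then $\mathbb EY^m=\mathbb E\prod_i(f_i/a_{s_i})$. The runs before run $i$ read at most $(m-1)N$ names. By (2) and (10), each factor has conditional expectation at most $N+(m-1)N^2\le mN^2$.

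So $\mathbb EY^m\le(mN^2)^m$, and $\Pr[Y>2mN^2]\le2^{-m}\le\beta2^{-B}$. Outside this event, Jensen's inequality gives
$$\mathrm H_{\rm sol}-J_{\rm explore}=\mathbb E_s\log\frac{q(s)}{a_s}\le\log(Y+1)\le\log(2mN^2+1).$$
A union bound over the $2^B$ augmentations proves the first claim.

For the converse, add $\lceil MQ(\sigma)\rceil$ copies of each sequence $\sigma$ in the support of $Q$. As $M\to\infty$, the law of a uniform augmented action converges to $Q$. Counting only successes on the first move gives $q(s)\ge(1-\delta)(a_s-o(1))$ for each of the finitely many starts. Take $M$ large. ∎
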